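# LOWER BOUNDS AND BEST-CASE UNIFORM RATES FOR KERNEL ESTIMATION WITH DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

Hansen (2008) bounds the uniform error of kernel averages of strong mixing data by $(\ln n/(nh^d))^{1/2}$. We ask whether any single process does better. For polynomially decaying bandwidths, and under mild moment and density bounds, no process with a polynomial mixing rate does, however small the exponent, unless responses at tied regressor values cancel. For every slower-than-polynomial rate, we construct a stationary process on which the kernel density estimator does converge faster. If the mixing rate is $e^{-\lambda(m)}$, with $\lambda$ regular and $3\ln\ln m\le\lambda(m)=o(\ln m)$, the best attainable uniform rate is $(\lambda(n)/(nh^d))^{1/2}$. The construction uses Lipschitz kernels of bounded support and bandwidths close to a power of $n$. It matches the lower bound for all large $n$ when $d\le2$ and along a subsequence when $d\ge3$.

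## 1. INTRODUCTION

This paper studies how much serial dependence can reduce the uniform error of a kernel estimator. The benchmark is the rate

$$a_n=\left(\frac{\ln n}{nh^d}\right)^{1/2},$$

which Hansen (2008) obtains as an upper bound for stationary data whose strong mixing coefficients decay at a sufficiently fast polynomial rate. Related upper bounds appear in Liebscher (1996), Masry (1996), Kristensen (2009), Li, Lu, and Linton (2012), Escanciano (2020), and Matsuoka and Torrent (2026).

For independent data the order $a_n$ is exact; see Bickel and Rosenblatt (1973), Stute (1982), Einmahl and Mason (2000), and Giné and Guillou (2002). So Hansen's rate cannot be improved for his whole class at once. This leaves open whether it can be improved for some members of the class. Dependence can spread observations more evenly than independent sampling does, and randomized quasi-Monte Carlo designs exploit this to accelerate density estimation (Ben Abdellah, L'Ecuyer, Owen, and Puchhammer, 2021).

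We prove a lower bound that holds for each process separately. When the bandwidth decays polynomially, it shows that $a_n$ is the exact order for every process covered by Hansen's almost sure theorem, apart from one explicit degenerate case. The bound needs no smoothness of the kernel, no joint densities, and no minimum size for the polynomial mixing exponent.

We then show that polynomial decay is what forces the factor $\ln n$. Under slower regular mixing rates $\alpha_m$, down to $(\ln m)^{-3}$, the best possible replacement for $\ln n$ in density estimation is $\ln(1/\alpha_n)$. For $d\ge3$ we attain this only along a subsequence, although the error is $o(a_n)$ along the full sequence in every dimension.

The lower bound is proved with characteristic functions and avoids Gaussian approximation. The example routes observations through a tree of cubes and suppresses rare large fluctuations at each node.

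Section 2 contains the lower bound and the example. Section 3 applies them to density estimation and Nadaraya–Watson regression. All proofs are collected in the Appendix.

Throughout, $\|x\|$ is the maximum norm and $D$ is a bounded open cube in $R^d$. The positive constants $c$ and $C$ may depend on the process, the kernel, $D$, and the bandwidth sequence, but not on $n$ or $x$. Suprema in lower bounds may be read as essential suprema.

## 2. GENERAL RESULTS

### 2.1. Kernel Averages and a Lower Bound

For random vectors $\{Y_i,X_i\}\in R\times R^d$ and a nonrandom bandwidth $h=h_n$, let

$$\hat\Psi(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\left(\frac{x-X_i}h\right).\tag{1}$$

We write $\hat f$ for this average when $Y_i=1$.

**Assumption 1.** $K$ is bounded and measurable, and $0<\int|K(u)|\,du<\infty$.

**Assumption 2.** The sequence $\{Y_i,X_i\}$ is strictly stationary, with strong mixing coefficients $\alpha_m$ such that

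$$\sum_{k\ge0}\alpha_{2^k}^{1/2}<\infty.\tag{2}$$

Also $\mathrm EY_0^2<\infty$, and $X_0$ has a density $f$ with $\sup_x\mathrm E(1+|Y_0|\mid X_0=x)f(x)<\infty$.

**Assumption 3.** $h=O(n^{-\gamma})$ for some $\gamma>0$, and $nh^d/\ln n\to\infty$.

Assumption 2 is weaker than Assumption 2 of Hansen (2008). In particular, (2) holds if $\alpha_m=O((\ln m)^{-3})$.

Responses attached to the same regressor value can cancel in (1). We measure what survives by

$$\kappa(D)=\inf_{m\ge1}\frac1m\,\mathrm E\sum_{z\in D}\Big|\sum_{i=1}^mY_i1(X_i=z)\Big|.\tag{3}$$

The outer sum has at most $m$ nonzero terms. If ties among the $X_i$ have probability zero, then $\kappa(D)=\mathrm E[|Y_0|1(X_0\in D)]$. In general, multiplying the inner sum by the sign of $\mathrm E(Y_0\mid X_0=z)$ shows that $\kappa(D)\ge \mathrm E[|\mathrm E(Y_0\mid X_0)|1(X_0\in D)]$.

**THEOREM 1.** *Suppose that Assumptions 1–3 hold and $\kappa(D)>0$. Set*

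$$\ell=\lceil h^{-d/2}\rceil,\qquad L_n=\min\{\ln n,\ \ln(1/\alpha_\ell)\}.$$

*There are $c,C>0$ such that, for all large $n$ and every nonrandom Borel function $\psi$,*

$$P\left(\sup_{x\in D}|\hat\Psi(x)-\psi(x)|\le c\Big(\frac{L_n}{nh^d}\Big)^{1/2}\right)\le Ce^{-cL_n}.\tag{4}$$

*The same is true if $Y_i$ is replaced by $Y_i-\mu(x)$ in (1) and by $Y_i-\mu(z)$ in (3), where $\mu$ is bounded and continuous on $D$.*

Because $\psi$ is arbitrary, (4) covers both the deviation from the mean and the error about a target function. No deterministic bias correction can evade it.

Sharper descriptions of the maximal deviation are known under stronger dependence conditions. Neumann (1998) couples the density estimator with its independent counterpart under absolute regularity and conditions on joint distributions. Liu and Wu (2010) obtain extreme value limits for causal processes. Theorem 1 gives only the order, but it allows nonsummable mixing coefficients and singular joint distributions.

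### 2.2. Exactness under Polynomial Mixing

Condition (7) of Hansen (2008) gives $(X_0,X_j)$ a density for all $j\ge j^*$, so ties occur only at shorter lags. There are then just two possibilities.

**THEOREM 2.** *Suppose that Assumptions 1–3 hold, $\alpha_m=O(m^{-\beta})$ for some $\beta>0$, and $P(X_0=X_j)=0$ for all $j\ge j^*$. Let*

$$Y_0^*=\sum_{|j|<j^*}Y_j1(X_j=X_0).$$

*(a) If $P(Y_0^*\ne0,\ X_0\in D)>0$, then for some $c>0$,*

$$P\Big(\sup_{x\in D}|\hat\Psi(x)-\mathrm E\hat\Psi(x)|\le ca_n\Big)=O(n^{-c}).$$

*(b) If $Y_0^*=0$ almost surely, then $\mathrm E\sup_{x\in R^d}|\hat\Psi(x)|=O((nh^d)^{-1})$.*

Theorem 3 of Hansen (2008) gives the upper bound $O(a_n)$ on bounded sets. Under its conditions and Assumption 3, the uniform error on all sufficiently large cubes is therefore either of exact order $a_n$ or $O_p((nh^d)^{-1})$. Nothing in between occurs.

Case (b) is not confined to $Y_i=0$. Concatenate independent blocks, each with a fresh regressor value, in a stationary way. Let a block consist, with equal probabilities, of one observation with response $0$ or of two observations with responses $1$ and $-1$.

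### 2.3. Faster Convergence under Slower Mixing

We now take $Y_i=1$ and allow the mixing rate $e^{-\lambda(m)}$.

**Assumption 4.** The density $f$ vanishes outside $[0,1)^d$ and is bounded away from zero and infinity on that cube. The kernel $K\not\equiv0$ is Lipschitz with bounded support. For some $\gamma\in(0,1/d)$ and all large $n$, $n^{-\gamma}/\ln n\le h\le n^{-\gamma}\ln n$.

**Assumption 5.** The function $\lambda:[1,\infty)\to(0,\infty)$ is nondecreasing. For large $m$, $\lambda(m)\ge3\ln\ln m$, and $\lambda(m)/\ln m$ is nonincreasing with limit zero.

Define

$$\lambda_d(n)=\begin{cases}\lambda(n),&d\le2,\\ \lambda(n)^{2/d}(\ln n)^{1-2/d},&d\ge3.\end{cases}$$

In every dimension $\lambda_d(n)=o(\ln n)$.

**THEOREM 3.** *Under Assumptions 4 and 5 there is a strictly stationary sequence $\{X_i\}$ with marginal density $f$ and the following properties.*

*(a) For every $j\ge1$, $(X_0,X_j)$ has a density bounded by $2f(x_0)f(x_j)$.*

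*(b) $\alpha_m\le e^{-\lambda(m)}$ for all large $m$.*

*(c) Almost surely,*

$$\sup_{x\in R^d}|\hat f(x)-\mathrm E\hat f(x)|=O\left(\Big(\frac{\lambda_d(n)}{nh^d}\Big)^{1/2}\right).\tag{5}$$

*When $d\ge3$, (5) also holds with $\lambda(n)$ in place of $\lambda_d(n)$ along a nonrandom subsequence.*

This process meets every part of Hansen's Assumption 2 except polynomial decay, and it does so with $j^*=1$. It is built for the given $f$, $K$, $\gamma$, and $\lambda$.

### 2.4. The Best-Case Rate

Theorems 1 and 3 combine as follows.

**THEOREM 4.** *Suppose that Assumption 4 holds, and consider strictly stationary sequences with marginal density $f$. Write $\Delta_n=\sup_x|\hat f(x)-\mathrm E\hat f(x)|$.*

*(a) Let $\lambda$ satisfy Assumption 5, and set $b_n=(\lambda(n)/(nh^d))^{1/2}$. Every sequence with $\alpha_m=O(e^{-\lambda(m)})$ has $P(\Delta_n\ge cb_n)\to1$ for some $c>0$. Some such sequence has $\Delta_n=O(b_n)$ almost surely, along all $n$ if $d\le2$ and along a subsequence if $d\ge3$.*

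*(b) Let $\bar\alpha_m\in(0,1)$ satisfy $\ln(1/\bar\alpha_m)=o(\ln m)$. In every dimension, some strong mixing sequence with $\alpha_m=O(\bar\alpha_m)$ has $\Delta_n=o(a_n)$ almost surely.*

For $d\le2$, the smallest attainable order of $(nh^d)^{1/2}\Delta_n$ is thus as follows. The first row is attained by independent data.

| Bound on $\alpha_m$ | Best order |
|---|---|
| $m^{-\beta}$, $\beta>0$ | $(\ln n)^{1/2}$ |
| $\exp(-(\ln m)^\theta)$, $0<\theta<1$ | $(\ln n)^{\theta/2}$ |
| $(\ln m)^{-\beta}$, $\beta\ge3$ | $(\ln\ln n)^{1/2}$ |

We do not know whether $b_n$ is attainable along the full sequence when $d\ge3$.

## 3. APPLICATIONS

### 3.1. Density Estimation

Let $K^{(r)}$ denote a partial derivative of order $r\ge0$, and estimate the corresponding derivative of $f$ by

$$\hat f^{(r)}(x)=\frac1{nh^{d+r}}\sum_{i=1}^nK^{(r)}\left(\frac{x-X_i}h\right).$$

**THEOREM 5.** *(a) Let $\{X_i\}$ be strictly stationary with a bounded density and $\alpha_m=O(m^{-\beta})$ for some $\beta>0$. Suppose that $K^{(r)}$ satisfies Assumption 1, Assumption 3 holds, $f^{(r)}$ exists on $D$, and $P(X_0\in D)>0$. Then for some $c>0$, with probability $1-O(n^{-c})$,*

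$$\sup_{x\in D}|\hat f^{(r)}(x)-f^{(r)}(x)|\ge c\Big(\frac{\ln n}{nh^{d+2r}}\Big)^{1/2}.$$

*(b) Let $f$, $K$, and $\lambda$ be as in Assumptions 4 and 5. Suppose that $K$ is a kernel of order $p$, $f$ has bounded continuous derivatives up to order $p$ on $(0,1)^d$, and $\bar D\subset(0,1)^d$. With $h=(\lambda_d(n)/n)^{1/(d+2p)}$, the process of Theorem 3 satisfies*

$$\sup_{x\in D}|\hat f(x)-f(x)|=O\left(\Big(\frac{\lambda_d(n)}n\Big)^{p/(d+2p)}\right)\quad\text{almost surely.}$$

The rate in (b) is faster than $(\ln n/n)^{p/(d+2p)}$, the optimal uniform rate for independent sampling (Khas'minskii, 1978; Stone, 1982). There is no conflict with those results, since the gain comes from the sampling process.

### 3.2. Nadaraya–Watson Regression

Let $\mu(x)=\mathrm E(Y_0\mid X_0=x)$ and $\hat\mu=\hat\Psi/\hat f$.

**THEOREM 6.** *Suppose that Assumptions 1–3 hold, $\alpha_m=O(m^{-\beta})$ for some $\beta>0$, and $P(X_0=X_j)=0$ for all $j\ge1$. Let $\mu$ be continuous on $\bar D$, with $P(Y_0\ne\mu(X_0),\ X_0\in D)>0$. If $P(0<\hat f\le C\text{ on }D)\to1$ for some $C$, then for some $c>0$,*

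$$P\Big(\sup_{x\in D}|\hat\mu(x)-\mu(x)|\ge ca_n\Big)\to1.$$

The condition on $\hat f$ holds whenever $\hat f$ is uniformly consistent on $D$ and $\inf_Df>0$. The errors may depend on past and future regressors in any way consistent with mixing. In particular, negative serial correlation of the errors cannot improve the rate.

## APPENDIX

We use two standard covariance inequalities. Suppose that $V$ and $V'$ generate σ-fields with strong mixing coefficient $\alpha$. If they are complex and bounded by one, then $|\mathrm EVV'-\mathrm EV\,\mathrm EV'|\le16\alpha$. If they take values in a separable Hilbert space, then (Dehling and Philipp, 1982), with an absolute constant $C$,

$$|\mathrm E\langle V,V'\rangle-\langle\mathrm EV,\mathrm EV'\rangle|\le C\alpha^{1/2}(\mathrm E|V|^4\,\mathrm E|V'|^4)^{1/4}.\tag{A.1}$$

We also use the Csáki–Fischer theorem (Bradley, 2007, Ch. 6). It states that if the pairs $(V_i,V_i')$ are independent, the maximal correlation between the families $(V_i)$ and $(V_i')$ is the supremum of the maximal correlations within pairs.

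**Proof of Theorem 1.** We treat general $\mu$. For $x\in D$ put

$$Z_i(x)=(Y_i-\mu(x))K\Big(\frac{x-X_i}h\Big),\qquad T_m(x)=\sum_{i=1}^mZ_i(x),\qquad W_i=|Y_i|+\sup_D|\mu|.$$

Then $\mathrm EW_0^2<\infty$ and

$$\sup_{x\in D}\mathrm E|Z_0(x)|\le Ch^d,\qquad h^{-d}\int_D|Z_i(x)|\,dx\le W_i\int|K|.\tag{A.2}$$

There are four steps. The first two show that, for most pairs $(x,y)$, a short sum $T_m(x)-T_m(y)$ is away from zero with probability of order $mh^d$. The third transfers this to the characteristic function of the full sum. The fourth converts the characteristic function bound into (4).

*Step 1.* Let $\phi(t)=\min(|t|,\tau)$ and

$$q_m=\frac1{mh^d}\int_D\mathrm E\phi(T_m(x))\,dx.$$

We claim that there are positive constants $\tau,m_0,\delta_0,c_1$ such that, for small $h$,

$$q_m\ge c_1\quad\text{for all powers of two }m\in[m_0,\delta_0h^{-d}].\tag{A.3}$$

Truncating $K$ to $\{\|u\|\le R\}$ changes $q_m$ by at most $\mathrm EW_0\int_{\|u\|>R}|K|$, whatever $m$, $\tau$, and $h$ are. It therefore suffices to prove (A.3) for kernels of bounded support, with $c_1=\kappa_0/2$ and $\kappa_0=\kappa(D)\int|K|$.

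We use a doubling argument in the spirit of Ibragimov (1975). Let $s=\lceil\sqrt m\rceil$ and $T'=\sum_{i=m+s+1}^{2m+s}Z_i$. The difference $T_{2m}-T_m-T'$ has at most $2s$ terms. As $\phi$ is even and subadditive,

$$\phi(t+t')\ge|\phi(t)-\phi(t')|\ge\phi(t)+\phi(t')-2|t|^{1/2}|t'|^{1/2}.$$

Regard $V=|T_m|^{1/2}$ and $V'=|T'|^{1/2}$ as elements of $L^2(D,h^{-d}dx)$. By (A.2),

$$q_{2m}\ge q_m-m^{-1}\mathrm E\langle V,V'\rangle-Cs/m,$$

and the norms of $V$ and $V'$ have fourth moments at most $Cm^2$. Bounded support gives

$$(\mathrm EV(x))^2\le P(T_m(x)\ne0)\,\mathrm E|T_m(x)|\le C(mh^d)^2,$$

so $\langle\mathrm EV,\mathrm EV'\rangle\le Cm^2h^d$. Thus (A.1) yields

$$q_{2m}\ge q_m-C\big(m^{-1/2}+\alpha_{\lceil\sqrt m\rceil}^{1/2}+mh^d\big),$$

where $C$ does not depend on $\tau$. By (2) we can fix a power of two $m_0$ and $\delta_0>0$ so that these losses, summed over the range in (A.3), are at most $\kappa_0/4$.

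It remains to bound $q_{m_0}$. Let $w_z=\sum_{i\le m_0}(Y_i-\mu(z))1(X_i=z)$. As $h\to0$, kernels centered at distinct sample points eventually have disjoint supports. Continuity of $\mu$ and Fatou's lemma give

$$\liminf_{h\to0}q_{m_0}\ge\frac1{m_0}\mathrm E\sum_{z\in D}\int\phi(w_zK(u))\,du.$$

As $\tau\to\infty$, the right side increases to a limit of at least $\kappa_0$. Fixing $\tau$ so that it exceeds $3\kappa_0/4$ proves (A.3).

*Step 2.* We return to the original kernel. Set

$$\eta=\alpha_\ell+h^{d/2},\qquad\Lambda=\ln(1/\eta).$$

Monotonicity and (2) imply $\alpha_m=o((\ln m)^{-2})$. By Assumption 3, $\eta^{1/2}\ln n\to0$, and $cL_n\le\Lambda\le\ln n$ for large $n$. From now on, $m$ is the power of two for which $\delta=mh^d$ lies in $[\eta^{1/2},2\eta^{1/2})$. Then $m\to\infty$, $\delta\ln n\to0$, and (A.3) applies.

Since $\mathrm E\phi(T_m(x))\le C\delta$ for all $x$, (A.3) gives $c_2>0$ such that the nonrandom set

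$$G=\{x\in D:\mathrm E\phi(T_m(x))\ge c_2\delta\}$$

has Lebesgue measure $|G|\ge c$. Separating the observations within distance $Rh$ of $x$ from the others gives

$$\mathrm E\min(|T_m(x)|,3\varepsilon)\le C\delta\Big(\varepsilon R^d+\int_{\|u\|>R}|K|\Big).$$

Fix $R$ and then $\varepsilon>0$ to make this at most $c_2\delta/2$. For $x\in G$, the event $E_x=\{|T_m(x)|\ge3\varepsilon\}$ then satisfies $c\delta\le P(E_x)\le C\delta$. By (A.2) and the Cauchy–Schwarz inequality,

$$\int_DP(E_x,\ |T_m(y)|>\varepsilon)\,dy\le Ch^d\,\mathrm E\Big[1_{E_x}\sum_{i\le m}W_i\Big]\le C\delta^{3/2}.$$

Call $(x,y)\in G^2$ *regular* if $P(E_x,\ |T_m(y)|>\varepsilon)\le P(E_x)/2$. By Markov's inequality, the remaining pairs have measure at most $C\delta^{1/2}$.

Fix a regular pair, and set

$$S_r=T_r(x)-T_r(y),\qquad\chi_r(u)=|\mathrm Ee^{\mathrm iuS_r}|^2.$$

We have $P(|S_m|\ge2\varepsilon)\ge c\delta$ and $\mathrm E|S_m|\le C\delta$. Let $\tilde S$ be the difference of two independent copies of $S_m$. For a sufficiently large constant $\tau'\ge2$, Markov's inequality gives $P(\varepsilon\le|\tilde S|\le\tau')\ge c\delta$. Because $\chi_m(v)=\mathrm E\cos(v\tilde S)$, there is $c_3\in(0,1/2)$ such that

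$$1-\chi_m(v)\ge2c_3\delta\quad\text{for }1/\tau'\le v\le2/\tau'.\tag{A.4}$$

*Step 3.* Let $|u|\le1$. Shifting the last $r'$ summands of $S_{r+r'}$ forward by $\ell$ places changes the sum by at most $2\ell$ terms. Hence

$$|\mathrm Ee^{\mathrm iuS_{r+r'}}-\mathrm Ee^{\mathrm iuS_r}\,\mathrm Ee^{\mathrm iuS_{r'}}|\le16\alpha_\ell+C\ell h^d\le C\eta.$$

By iteration,

$$\chi_s(u)\le\chi_r(u)^{\lfloor s/r\rfloor}+C\eta s/r,\qquad1\le r\le s.\tag{A.5}$$

For $v$ as in (A.4), let $p_k=1-\chi_{4^km}(2^{-k}v)$. The inequality $1-\cos2t\le4(1-\cos t)$ gives $1-\chi_r(2u)\le4(1-\chi_r(u))$. So if $p_k\ge p$ with $0\le p\le\delta$, then (A.5) implies

$$p_{k+1}\ge1-(1-p/4)^4-C\eta\ge p-C\delta^2.$$

Starting from (A.4) and using $\delta\ln n\to0$, we obtain $p_k\ge c_3\delta$ for all $k\le\ln n$.

Choose $k$ with $4^k\le nh^d/\Lambda<4^{k+1}$. Then $0\le k\le\ln n$ and $\Lambda/\delta\le n/(4^km)<4\Lambda/\delta$. Put $\omega=2^{-k}/\tau'$, so that

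$$\omega\le(\Lambda/(nh^d))^{1/2}.\tag{A.6}$$

Applying (A.5) with $r=4^km$ and $s=n$ shows that, for every regular pair,

$$\chi_n(u)\le Ce^{-c_3\Lambda}+C\Lambda\eta^{1/2},\qquad\omega\le u\le2\omega.\tag{A.7}$$

*Step 4.* Let $\xi(x)=T_n(x)-nh^d\psi(x)$ and

$$F(u)=\frac1{|G|}\int_Ge^{\mathrm iu\xi(x)}\,dx.$$

Expand $|F(u)|^2$ as a double integral. The function $\psi$ contributes only a nonrandom factor of modulus one. By (A.7) and the bound on irregular pairs, there is $c_4>0$ with

$$\mathrm E|F(u)|^2\le Ce^{-c_4\Lambda},\qquad\omega\le u\le2\omega.\tag{A.8}$$

Suppose that $|\xi|\le t$ almost everywhere on $G$. Then $\Phi(z)=e^{\mathrm itz}F(z)$ is entire and bounded by one in the upper half-plane, and $\Phi(\mathrm i\omega)\ge e^{-2t\omega}$. The Poisson–Jensen inequality for bounded analytic functions gives

$$-2t\omega\le\int_R\frac{\omega\ln|F(u)|}{\pi(u^2+\omega^2)}\,du\le\frac1{5\pi\omega}\int_\omega^{2\omega}\ln|F(u)|\,du,$$

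where the second inequality uses $\ln|F|\le0$. By Jensen's inequality,

$$\frac1\omega\int_\omega^{2\omega}|F(u)|^2\,du\ge e^{-20\pi t\omega}.$$

Markov's inequality and (A.8) now imply

$$P\big(\sup_D|\xi|\le t\big)\le C\exp(20\pi t\omega-c_4\Lambda).$$

Taking $t=c_4(\Lambda nh^d)^{1/2}/(40\pi)$ and using (A.6) proves (4). ■

**Proof of Theorem 2.** Group the indices into classes with a common value of $X_i$. Almost surely every class has diameter less than $j^*$, and so has at most $j^*$ members.

(a) The expectation in (3) is subadditive in $m$, so the infimum is a limit. For $j^*<i\le m-j^*$, the class of $i$ lies inside $\{1,\dots,m\}$. Therefore

$$\kappa(D)\ge\mathrm E[|Y_0^*|1(X_0\in D)]/j^*>0.$$

Polynomial mixing and Assumption 3 give $L_n\ge c\ln n$, and Theorem 1 applies.

(b) Classes contained in $\{1,\dots,n\}$ contribute zero to (1). All other indices are among the first or last $j^*$. Hence $nh^d\,\mathrm E\sup|\hat\Psi|\le2j^*\sup|K|\,\mathrm E|Y_0|$. ■

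The next lemma supplies the building block for Theorem 3. It gives a sequence whose past and future are nearly uncorrelated, although certain large partial sums never occur. We write $\|\cdot\|_2$ for the norm of $L^2[0,1)$.

**LEMMA.** *For each $a\ge1$ there is $C_a$ with the following property. Let $B\ge C_a$, $Q\le B^a$, and $M\ge B^{2a+1}$ be positive integers. Let $\mathcal G$ consist of at most $B^a$ functions on $[0,1)$, each of mean zero, bounded by one, and constant on the intervals $[i/Q,(i+1)/Q)$. Then there is a stationary sequence $\{U_i\}$ with uniform marginals on $[0,1)$ such that the following hold.*

*(i) Almost surely, for all $g\in\mathcal G$ and $r\le M$,*

$$\Big|\sum_{i=1}^rg(U_i)\Big|\le C_a\sqrt{\ln B}\,\big(\|g\|_2\sqrt r+B^{-a}\sqrt M\big).$$

*(ii) For every bounded $g$ of mean zero and every $r$, $\mathrm E\exp\big(\sum_{i=1}^rg(U_i)\big)\le(\mathrm Ee^{g(U_1)})^{2r}$.*

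*(iii) For $r\ne0$, $(U_0,U_r)$ has a density bounded by $1+2/B$.*

*(iv) For $s\ge0$, the maximal correlation $\rho(s)$ between $(U_i)_{i\le0}$ and $(U_i)_{i>s}$ satisfies*

$$\rho(s)\le\min\big\{3B^{-1/2},\ 2^{-\lfloor s/(3MB^2)\rfloor}\big\}.$$

**Proof.** Enlarge $\mathcal G$ to include all rotations of its members by multiples of $1/Q$ modulo one. It then has at most $B^{2a}$ members.

A *word* is a finite, possibly empty, string of letters from $[0,1)$. A *subword* is a string of consecutive letters. Call a word *balanced* if every subword $v$, of length $|v|$, satisfies

$$\Big|\sum_{u\in v}g(u)\Big|\le t\big(\|g\|_2\sqrt{|v|}+B^{-a}\sqrt M\big)\quad\text{for all }g\in\mathcal G.\tag{A.9}$$

Here $t$ is a large multiple of $\sqrt{\ln B}$, the multiple depending only on $a$.

We first show that a word of at most $3MB^2$ independent uniform letters is balanced with probability at least $1-1/B$. Let $r_0=\lfloor MB^{-2a}\rfloor\ge B$. For each $r=2^ir_0<6MB^2$, cover the word by windows of length $2r$ that start at multiples of $r$. There are $O(B^{2a+2})$ windows in all.

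If $v$ violates (A.9), take the least such $r\ge|v|$ and a window containing $v$. Some partial sum from the start of that window exceeds $\frac t4(\|g\|_2\sqrt r+\sqrt{r_0})$ in absolute value. For a given window and $g$, the maximal form of Bernstein's inequality bounds this probability by $2e^{-ct^2}$, since $t^2\le r_0$ for large $B$. A union bound proves the assertion.

Call a word *good* if it is balanced and has length at most $MB^2$. Subwords of good words are good. Call a word *admissible* if it has length at least $M$ and, however it is cut in two, at least one piece is good. Three facts follow.

- An admissible word is either good or made of two good words separated by one letter. To see this, take its longest good prefix. Its length is thus at most $2MB^2+1$.
- Every balanced word with length in $[M,2MB^2+1]$ is admissible.
- A concatenation of two good words is admissible if its length is at least $M$.

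Let $\nu_0$ be the law of a word with independent uniform letters whose length equals $l\ge0$ with probability $\theta(1-\theta)^l$, where $\theta=1/(MB)$. Let $\nu_1$ be $\nu_0$ conditioned on a nonempty word. Draw independent blocks from $\nu_0$ conditioned on admissibility, and let $\{U_i\}$ be the stationary version of their concatenation. That is, the block covering index 1 is length-biased and uniformly positioned.

Any $r\le M$ consecutive indices meet at most two blocks. Their letters form at most four balanced words and two single letters, which proves (i).

Given the block boundaries, the blocks are independent. Each has density at most $(1-1/B)^{-1}\le1+2/B$. This density depends only on the intervals $[i/Q,(i+1)/Q)$ containing the letters, and it is invariant under a common rotation by $1/Q$. Each letter is therefore conditionally uniform, and (iii) follows.

Next let $S$ be a sum of $g(U_i)$ over indices within one block, and let $\mathrm E_0$ denote expectation for independent letters. Conditionally on the boundaries,

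$$\mathrm Ee^S=1+\mathrm E(e^S-1-S)\le1+2(\mathrm E_0e^S-1)\le(\mathrm E_0e^S)^2.$$

Multiplying over blocks proves (ii).

For (iv), write the block covering index 1 as $pq$, where $q$ starts at index 1. The law of $(p,q)$ is $\nu_0\otimes\nu_1$ conditioned on the event $\mathcal A$ that $pq$ is admissible. Put

$$w_0(p)=\int1_{\mathcal A}\,d\nu_1(q),\qquad w_1(q)=\int1_{\mathcal A}\,d\nu_0(p).$$

Under either $\nu_0$ or $\nu_1$, a word is good and of length at least $M$ with probability at least $1-\varepsilon$, where $\varepsilon=3/B$. Hence $w_0$ and $w_1$ are at least $1-\varepsilon$ on good words. On $\mathcal A$, if $q$ is not good then $p$ is good. The chi-squared divergence of the law of $(p,q)$ from the product of its marginals thus satisfies

$$1+\chi^2=\iint\frac{1_{\mathcal A}}{w_0w_1}\,d\nu_0\,d\nu_1\le\frac1{1-\varepsilon}\iint1_{\mathcal A}\Big(\frac1{w_0}+\frac{1(q\text{ not good})}{w_1}\Big)d\nu_0\,d\nu_1\le\frac{1+\varepsilon}{1-\varepsilon}.$$

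By the Cauchy–Schwarz inequality, the maximal correlation of $p$ and $q$ is at most $\chi\le3B^{-1/2}\le1/2$.

Let $\mathcal P_s$ and $\mathcal F_s$ be generated by the letters and end-of-block indicators at indices $i\le s$ and $i>s$, respectively. The other blocks are independent of each other and of $(p,q)$, so the same bound holds for $\mathcal P_s$ and $\mathcal F_s$. If $v$ is $\mathcal F_s$-measurable with mean zero, then $\mathrm E(v\mid\mathcal P_s)$ has at most half the $L^2$ norm of $v$. It depends only on the unfinished block at $s$, so it is $\mathcal F_{s-3MB^2}$-measurable. Iterating proves (iv). ■

Part (ii) gives a Bernstein inequality by the usual Chernoff argument. Take independent sequences $U^I$, each satisfying (ii), nonrandom integers $r_I$, and functions $g_I$ of mean zero bounded by two. With $V=\sum_Ir_I\|g_I\|_2^2$,

$$P\Big(\Big|\sum_I\sum_{i=1}^{r_I}g_I(U_i^I)\Big|>C(\sqrt{Vy}+y)\Big)\le2e^{-y},\qquad y>0.\tag{A.10}$$

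**Proof of Theorem 3.** We attach a sequence from the lemma to each cube in a tree, and use it to send successive visitors to subcubes. The routing resembles the scrambled digital sequences of Owen (1995), and balancing along a tree of cubes is also used by Dwivedi, Feldheim, Gurel-Gurevich, and Ramdas (2019). Assembling mixing examples from independent components through the Csáki–Fischer theorem is a device used throughout Bradley (2007).

*Step 1: Construction.* Rescale so that $|K|\le1/2$. Put $b=4/\gamma$ and $H_0=1$, and define

$$N_j=H_j^{-1/\gamma},\qquad B_j=\lceil e^{8\lambda(N_j)}\rceil,\qquad H_{j+1}=H_j/B_j,\qquad M_j=\lceil N_jH_j^dB_j^{b+1}\rceil.$$

Assumption 5 implies that, for large $m\le m'$,

$$\lambda(m)\le\lambda(m')\le\lambda(m)\frac{\ln m'}{\ln m}.\tag{A.11}$$

We have $\ln B_j=o(\ln N_j)$, and hence $\ln N_{j+1}\sim\ln N_j$ and $\ln B_{j+1}\sim\ln B_j$. Also $B_j\ge2$, so $\ln N_j\ge cj$ and $\sum_j1/B_j<\infty$.

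Level $j$ of the tree is the partition of $[0,1)^d$ into cubes of side $H_j$. Write $P_I=\int_If$. For each cube $I$, divide $[0,1)$ into intervals of lengths $P_J/P_I$, one for each child $J$ of $I$. Let $J_I(u)$ be the child whose interval contains $u$. Define

$$k_I=\frac1{P_I}\int_IK\Big(\frac{x-z}h\Big)f(z)\,dz,\qquad g_I(u)=k_{J_I(u)}-k_I.$$

The function $g_I$ depends on $(x,h)$, has mean zero, and is bounded by one.

For $I$ at level $j$, consider all $x$ and all $h$ with

$$B_j^{-3}\le h/H_j\le B_j.\tag{A.12}$$

Then $g_I$ vanishes unless $x$ is within $CH_jB_j$ of $I$. As a function of $(x/H_j,h/H_j)$, it is Lipschitz in the supremum norm with constant $CB_j^3$. A net of polynomially many points in $B_j$ thus approximates all these functions to within $\frac12B_j^{-4d}$.

Average each member of the net over the intervals $[i/Q,(i+1)/Q)$, with $Q=16B_j^{9d}$. This alters it on at most $B_j^d$ intervals, and so by at most $\frac12B_j^{-4d}$ in $L^2$. We obtain a family $\mathcal G_I$ such that each of these $g_I$ has an approximant $\bar g_I\in\mathcal G_I$ with

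$$\|g_I-\bar g_I\|_2\le B_j^{-4d}.\tag{A.13}$$

Fix $a\ge b+4d+1$ so large that $Q$ and the size of $\mathcal G_I$ are at most $B_j^a$. Since $N_jH_j^d=N_j^{1-\gamma d}$, the lemma applies to $(B_j,Q,M_j,\mathcal G_I)$ for all $j\ge j_0$, say. Increase $j_0$ until $\prod_{j\ge j_0}(1+2/B_j)\le2$. Give each cube at a level $j\ge j_0$ the sequence $U^I$ from the lemma, and each earlier cube an i.i.d. uniform sequence. Take all these sequences independent.

To generate $X_1$, start at the root and repeatedly move from $I$ to $J_I(U_1^I)$. The cubes shrink to a point $X_1$. The path passes through $I$ with probability $P_I$, so $X_1$ has density $f$. Let $\mathsf T$ shift by one place each sequence on this path, and set $X_t=X_1\circ\mathsf T^{t-1}$ for all integers $t$. Thus the $i$th visitor to $I$ reads $U_i^I$. The inverse of $\mathsf T$ follows the letters $U_0^I$ and shifts their sequences back.

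Let $\mathcal H_j$ be generated by the sequences at levels less than $j$. Given $\mathcal H_j$, the map $\mathsf T$ acts at level $j$ by shifting one specified stationary sequence. By induction on $j$, it preserves the joint law. Hence $\{X_t\}$ is strictly stationary.

Given $\mathcal H_j$, the level-$j$ cubes of $X_1$ and $X_{1+r}$ are known, as are the positions of the two distinct letters they read there. By (iii) and induction, cubes $J,J'$ of a common level satisfy

$$P(X_1\in J,\ X_{1+r}\in J')\le P_JP_{J'}\prod_{j\ge j_0}(1+2/B_j).$$

This proves (a).

*Step 2: Counts.* Let $n_I$ be the number of $X_1,\dots,X_n$ in $I$. For $I$ at level $j$, it is $\mathcal H_j$-measurable. Fix $\varepsilon>0$. We claim that, with probability $1-O(n^{-3})$,

$$\tfrac12nP_I\le n_I\le2nP_I\quad\text{at all levels }j\text{ with }nH_j^d\ge n^\varepsilon.\tag{A.14}$$

These $O(\ln n)$ levels contain $O(n)$ cubes. For such a cube $J$ with parent $I$, put $p=P_J/P_I$. Conditional use of (A.10) gives

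$$|n_J-pn_I|\le C\big(\sqrt{pn_I\ln n}+\ln n\big)$$

outside an event of probability $2n^{-4}$. If also $n_I\le2nP_I$, then $n_J/(nP_J)$ and $n_I/(nP_I)$ differ by at most $C(n^{-\varepsilon}\ln n)^{1/2}$. Induction from the root proves (A.14).

*Step 3: Mixing.* Let $m_I$ be the counts for sample size $m$. The past $(X_t)_{t\le0}$ is a function of the sequences $U^I_-=(U_i^I)_{i\le0}$. The future $(X_t)_{t>m}$ is a function of the sequences $U^I_+=(U^I_{m_I+i})_{i\ge1}$.

Given $\mathcal H_j$, the pairs $(U^I_-,U^I_+)$ at level $j$ are independent. By stationarity, their two marginal laws do not depend on the conditioning. By the Csáki–Fischer theorem, the conditional maximal correlation between the two families at level $j$ is $\rho_j=\max_I\rho_I(m_I)$, where $\rho_I$ is the function in (iv) for $U^I$.

Let $u$ and $v$ be indicators of a past and a future event, and set $u_j=\mathrm E(u\mid\mathcal H_j)$ and $v_j=\mathrm E(v\mid\mathcal H_j)$. Clearly $u_j$ depends only on the $U^I_-$ at levels less than $j$. Since the conditional marginals are fixed, the family of all $U^I_+$ at levels $j$ and higher is independent of $\mathcal H_j$. So $v_j$ depends only on the $U^I_+$ at levels less than $j$.

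Put $\sigma_j^2=\mathrm{Var}(u_{j+1}\mid\mathcal H_j)$ and $\tilde\sigma_j^2=\mathrm{Var}(v_{j+1}\mid\mathcal H_j)$. Orthogonality of martingale increments gives

$$|\mathrm{Cov}(u,v)|=\Big|\sum_j\mathrm E(u_{j+1}-u_j)(v_{j+1}-v_j)\Big|\le\sum_j\mathrm E(\rho_j\sigma_j\tilde\sigma_j).\tag{A.15}$$

Here $\sigma_j\tilde\sigma_j\le1$ and $\sum_j\mathrm E\sigma_j\tilde\sigma_j\le1$.

If $N_j>\sqrt m$, then (iv) and (A.11) give $\rho_j\le3e^{-4\lambda(\sqrt m)}\le3e^{-2\lambda(m)}$. There are $O(\ln m)$ other levels, and they satisfy $mH_j^d\ge\sqrt m$. At these levels $B_j\le m^{o(1)}$. On the event (A.14) for sample size $m$, with $\varepsilon=1/2$,

$$\frac{m_I}{3M_jB_j^2}\ge\frac{cm}{N_jB_j^{b+3}}\ge m^{1/3}$$

for large $m$, and so $\rho_j\le2^{1-m^{1/3}}$. Thus (A.15) yields

$$\alpha_{m+1}\le3e^{-2\lambda(m)}+2^{1-m^{1/3}}+Cm^{-3}\ln m.$$

This is at most $e^{-\lambda(m+1)}$ for large $m$, which proves (b).

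*Step 4: The uniform error.* For large $n$, choose $k$ with $H_{k+1}<h\le H_k$, and put $R=h/H_{k+1}$. Then $\ln N_k\sim\ln n$. For $|j-k|\le1$, (A.11) and Assumptions 4 and 5 give (A.12) and

$$\ln B_j\sim8\lambda(n),\qquad B_j\ge(\ln n)^7,\qquad B_j^{-b}\le n/N_j\le B_j^b.\tag{A.16}$$

We work on the event (A.14) with $\varepsilon=(1-\gamma d)/2$, which covers all levels up to $k+1$.

Let $j_n=O(\ln n)$ be the first level with $H_{j_n}\le h/n$. Telescoping along the path of each observation gives

$$nh^d(\hat f(x)-\mathrm E\hat f(x))=\sum_{j<j_n}\Sigma_j+O(1),\qquad\Sigma_j=\sum_{I\text{ at level }j}\ \sum_{i=1}^{n_I}g_I(U^I_i).$$

At a further cost of $O(1)$, we may restrict $x$ to a grid of mesh $h/n$ in a bounded set. This grid has polynomially many points. Below we apply (A.10) conditionally on $\mathcal H_j$, with $y$ a large multiple of $\ln n$. All these applications hold simultaneously outside an event of probability $O(n^{-2})$.

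Let $V_j=\sum_In_I\|g_I\|_2^2$, summed over level $j$. For $j\le k$,

$$V_j\le2n\sum_{J\text{ at level }j+1}P_Jk_J^2\le Cnh^d\min\{1,(h/H_{j+1})^d\},\tag{A.17}$$

because $\sum_JP_J|k_J|\le Ch^d$ and $|k_J|\le C\min\{1,(h/H_{j+1})^d\}$. For $j\ge k+1$ we have $|g_I|\le CH_j/h$. The cubes at level $k+1$ that meet the support of the kernel contain at most $Cnh^d$ observations, so

$$V_j\le Cnh^d(H_j/h)^2.\tag{A.18}$$

If $|j-k|\ge2$, these bounds and (A.16) give $V_j\le Cnh^d(\ln n)^{-7}$. By (A.10), all such levels together contribute $o(\sqrt{nh^d})$.

Now let $|j-k|\le1$. The number $A_j$ of cubes with $g_I\not\equiv0$ satisfies

$$A_j\le C\max(1,h/H_j)^d\le CB_j^d.$$

From (A.12), (A.14), and (A.16),

$$n_I\le M_j,\qquad n_I\le Cnh^dB_j^{3d},\qquad M_j\le Cnh^dB_j^{2b+3d+1}.$$

On these $A_j$ cubes write $g_I=\bar g_I+(g_I-\bar g_I)$. By (A.13), the second parts have $V\le Cnh^d/B_j$ in (A.10), and so contribute $o(\sqrt{nh^d})$. To the first parts apply (i). Using (A.13), the choice of $a$, and the Cauchy–Schwarz inequality, we find

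$$|\Sigma_j|\le C\sqrt{\lambda(n)}\,\big(\sqrt{A_jV_j}+\sqrt{nh^d}\big).$$

For $j=k-1$ and $j=k$, we have $A_jV_j\le Cnh^d$. For $j=k+1$, we have $A_jV_j\le Cnh^dR^{d-2}$. Alternatively, (A.10) and (A.18) bound $|\Sigma_{k+1}|$ by $C(R^{-1}\sqrt{nh^d\ln n}+\ln n)$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\sqrt{nh^d}\,\sup_x|\hat f(x)-\mathrm E\hat f(x)|\le C\sqrt{\lambda(n)}+C\min\big\{R^{d/2-1}\sqrt{\lambda(n)},\ R^{-1}\sqrt{\ln n}\big\}.\tag{A.19}$$

For $d\le2$ this is (5), since $R>1$. For $d\ge3$, bound the minimum by the geometric mean with weights $2/d$ and $1-2/d$. That mean equals $\sqrt{\lambda_d(n)}$, which gives (5) again.

Finally, along $n=\lceil(H_kH_{k+1})^{-1/(2\gamma)}\rceil$, the ratio $h/H_{k+1}$ is within a factor $2\ln n$ of $\sqrt{B_k}$. Hence $H_{k+1}<h\le H_k$ and $R\ge\ln n$. The right side of (A.19) is then $O(\sqrt{\lambda(n)})$. ■

**Proof of Theorem 4.** (a) The inequality $\lambda(m)\ge3\ln\ln m$ implies (2). Since $\ell\ge n^c$, (A.11) gives $L_n\ge c\lambda(n)$. Apply Theorem 1 with $Y_i=1$ and $D=(0,1)^d$, for which $\kappa(D)=1$. The upper bound is Theorem 3.

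(b) The function

$$s\mapsto\max\Big\{1,\ 3\ln(1+s),\ \max_{m\le e^s}\ln(1/\bar\alpha_m)\Big\},\qquad s\ge0,$$

is locally bounded and $o(s)$. Its least concave majorant $\varphi$ is positive and nondecreasing, and $\varphi(s)/s$ decreases to zero. Thus $\lambda(m)=\varphi(\ln m)$ satisfies Assumption 5, and $e^{-\lambda(m)}\le\bar\alpha_m$. Theorem 3 gives the result because $\lambda_d(n)=o(\ln n)$. ■

**Proof of Theorem 5.** For (a), apply Theorem 1 with $Y_i=1$, kernel $K^{(r)}$, and $\psi=h^rf^{(r)}$. Here $\kappa(D)=P(X_0\in D)$ and $L_n\ge c\ln n$.

For (b), the bandwidth satisfies Assumption 4 with $\gamma=1/(d+2p)$. Taylor's theorem bounds the bias on $D$ by $Ch^p$, and the bound in (5) is of the same order. ■

**Proof of Theorem 6.** Wherever $\hat f(x)>0$,

$$\hat f(x)(\hat\mu(x)-\mu(x))=\frac1{nh^d}\sum_{i=1}^n(Y_i-\mu(x))K\Big(\frac{x-X_i}h\Big).$$

As there are no ties, the corresponding quantity (3) equals $\mathrm E[|Y_0-\mu(X_0)|1(X_0\in D)]$, which is positive. By the last assertion of Theorem 1 with $\psi=0$, the right side has supremum norm at least $ca_n$ on $D$ with probability tending to one. Dividing by $\hat f\le C$ completes the proof. ■
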